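\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{{\rm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{\bf Independence of the sample mean and a single relative quasi-range characterizes gamma populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extended Gini index estimator of \cite{VS25} is unbiased in gamma populations because the relative quasi-range $(X_{k:m}-X_{j:m})/\overline X$ is then independent of the sample mean $\overline X$. We prove that, for any fixed ranks $1\le j<k\le m$, no other positive, non-degenerate population has this independence property. Neither a density nor any moment is assumed. The same characterization holds for every ratio $\sum_i a_iX_{i:n}/\sum_iX_i$, $n\ge2$, such that the averages of the last $1,\ldots,n$ coefficients have a unique maximum or a unique minimum. This covers the ratio of the median to the mean and the income share of any proper block of consecutive ranks. It also covers each extended Gini estimator with $j<k$, for at least one of any two consecutive sample sizes. The theorems of \cite{HH00} and \cite{LS25} require a continuous density and a statistic that vanishes only on constant samples, which rules out trimming.
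\end{abstract}

\noindent{\small{\bf Keywords.} Gamma distribution, extended Gini index, Lukacs' theorem, order statistics, quasi-range, regular variation.}\\
{\small{\bf Mathematics Subject Classification (2020).} MSC 62E10 $\cdot$ MSC 60E05 $\cdot$ MSC 62G30.}

\section{Introduction}

Most estimators of relative inequality are ratios, and ratios are usually biased. Gamma populations are an exception. The sample Gini coefficient is unbiased for exponential data \citep{Deltas03} and for all gamma data \citep{Baydil25}. \cite{VS25} obtained the same conclusion for the extended Gini index $IG_m(j,k)=\E[X_{k:m}-X_{j:m}]/(m\mu)$, where $\mu$ is the population mean and the ranks $j,k$ can be chosen to discard the extremes of each subsample. Such results have a common source \citep{Shih25,VSQ26}: in a gamma sample, the shares are independent of the total. For $IG_m(j,k)$ much less is needed. It suffices that the one number $(X_{k:m}-X_{j:m})/(X_1+\cdots+X_m)$ be independent of the total. Does any other population have this property?

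We show that no other positive, non-degenerate population does. Our main result, Theorem \ref{main}, treats every ratio $\sum_ia_iX_{i:n}/\sum_iX_i$ for which the averages $(a_{n-i+1}+\cdots+a_n)/i$, $1\le i\le n$, have a unique maximum or a unique minimum. This condition holds outside a finite union of subspaces of codimension two. Moreover, independence from the total is needed only for the events that the ratio is near that extreme value, provided they have positive probability. The classical theorem of \cite{Lukacs55} uses a share of two observations, which together with their total determines the sample. Characterizations by one statistic of a larger sample were found by \cite{HH99,HH00} and \cite{LS25}, using an integral equation of \cite{Anosov64}. These authors assume a continuous density and a \emph{definite} statistic, that is, a non-negative one which vanishes only when all observations agree. We assume neither. To our knowledge, the trimmed case was open even for smooth densities.

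Trimming calls for a different argument. A small value of a definite statistic confines the sample near the diagonal, and this gives a local equation of second order for the log-density. A small quasi-range leaves the discarded observations free. We look instead at \emph{large} values. These force the sample into two classes, one with almost nothing and one sharing the total almost equally. The difficulty is that the probability of such a sample depends on the unknown behavior of the population at zero. We show that independence controls this behavior, and that the small amount held by the poorer class then produces a differential equation of first order.

Section \ref{sec:2} introduces the profile of a ratio and computes it for the extended Gini estimator. Section \ref{sec:3} proves the characterization and derives a converse in terms of unbiasedness. Section \ref{sec:4} gives examples, including a nonlinear statistic for which the characterization fails. Section \ref{sec:5} applies the theorem to grouped data, and Section \ref{sec:6} describes the cases left open.

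\section{Order-statistic ratios and their profiles}\label{sec:2}

Throughout, $X$ is a non-degenerate random variable with $\PP(X>0)=1$, law $\nu$ and distribution function $F$. For $n\ge2$, let $X_1,\ldots,X_n$ be independent copies of $X$, with total $S=S_n$ and order statistics $X_{1:n}\le\cdots\le X_{n:n}$. Put $X_{0:n}=0$. For real $a_1,\ldots,a_n$, we define the {\bf order-statistic ratio} $T$ and its {\bf profile} $(t_1,\ldots,t_n)$ by
\begin{equation}\label{T}
T=\frac1S\sum_{i=1}^na_iX_{i:n},\qquad t_i=\frac{a_{n-i+1}+\cdots+a_n}{i}.
\end{equation}
Thus $t_i$ is the value of $T$ when $i$ individuals share the total equally and the others have nothing.

\begin{proposition}\label{spacings}
Let $Z_i=X_{n-i+1:n}-X_{n-i:n}$ for $1\le i\le n$. Then
\[
S=\sum_{i=1}^n iZ_i,\qquad TS=\sum_{i=1}^n i\,t_iZ_i .
\]
\end{proposition}
\begin{proof}
Insert $X_{l:n}=\sum_{i\ge n-l+1}Z_i$ and exchange the sums.
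\end{proof}

\begin{remark}\label{definite}
The statistic $\sum_ia_i(X_{i:n}-\overline X)=(T-t_n)S$ is therefore definite exactly when $t_n$ is the unique minimum of the profile.
\end{remark}

For $1\le j<k\le m\le n$, the estimator of \cite{VS25} is
\begin{equation}\label{IG}
\widehat{IG}_m(j,k)=\binom{n-1}{m-1}^{-1}\frac1S\sum_{\bf i}\left[X_{k:{\bf i}}-X_{j:{\bf i}}\right],
\end{equation}
where ${\bf i}$ runs over the subsets of $\{1,\ldots,n\}$ of size $m$ and $X_{k:{\bf i}}$ is the $k$th smallest observation indexed by ${\bf i}$. It has the form \eqref{T}, since $X_{l:n}$ has rank $k$ in $\binom{l-1}{k-1}\binom{n-l}{m-k}$ subsamples. In a subsample consisting of $l$ ones and $m-l$ zeros, the bracket equals one if $m-k+1\le l\le m-j$ and zero otherwise. Hence the profile is
\begin{equation}\label{profile}
t_i^{(n)}=\binom{n-1}{m-1}^{-1}\sum_{l=m-k+1}^{m-j}\frac1l\binom{i-1}{l-1}\binom{n-i}{m-l}.
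\end{equation}
Here $t_n^{(n)}=0$. Also $t_1^{(n)}=0$ if $k<m$, and $t_{n-1}^{(n)}=0$ if $j>1$, so no trimmed estimator is definite. We call a sample size $n\ge m$ {\bf regular} for $(m,j,k)$ if \eqref{profile} attains its maximum at one index only.

\begin{proposition}\label{regular}
Let $1\le j<k\le m$.
\begin{enumerate}
\item[(a)] The size $n=m$ is regular. If $k=m$, every $n\ge m$ is regular.
\item[(b)] For every $n\ge m$, at least one of $n$ and $n+1$ is regular.
\item[(c)] If $k=j+1<m$, then $n\ge m$ is regular if and only if $m-1$ does not divide $jn$.
\end{enumerate}
\end{proposition}
\begin{proof}
For $n=m$, the profile is $1/i$ for $m-k+1\le i\le m-j$ and zero elsewhere. It is unimodal, with a unique maximum. The identities
\[
(i-1)\tbinom{i-2}{l-1}=(i-l)\tbinom{i-1}{l-1},\qquad
(n+1-i)\tbinom{n-i}{m-l}=(n+1-i-m+l)\tbinom{n+1-i}{m-l}
\]
give $n\,t_i^{(n+1)}=(i-1)t_{i-1}^{(n)}+(n+1-i)t_i^{(n)}$, terms with coefficient zero being omitted. Write $D_i=t_{i+1}^{(n)}-t_i^{(n)}$, and let $D_i'$ be the same difference at size $n+1$. Then
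\[
nD_i'=(i-1)D_{i-1}+(n-i)D_i,\qquad 1\le i\le n.
\]
If $k=m$, the properties $D_1<0$ and $D_i\le0$ for all $i$ pass from each size to the next. This proves (a).

Let $k<m$, so that the profile vanishes at both ends. Suppose it is unimodal at size $n$. If its maximum is attained only at $r$, then $D'_i\ge0$ for $i\le r-1$ and $D'_i\le0$ for $i\ge r+1$, strictly for $i=r\pm1$. The next profile is then unimodal, with its maximizers in $\{r,r+1\}$. If the maximum is attained exactly at $r$ and $r+1$, then $D'_i\ge0$ for $i\le r$ and $D'_i\le0$ for $i\ge r+1$, strictly for $i=r,r+1$. The next profile is then unimodal, with the unique maximizer $r+1$. Induction gives (b).

In (c), $t_i^{(n)}$ is proportional to $\binom{i-1}{m-k}\binom{n-i}{j}$, which is positive exactly for $m-k<i\le n-j$. For $m-k<i<n-j$, the sign of $D_i$ is that of $i^*-i$, where $i^*=n-jn/(m-1)$. As $m-k<i^*<n-j$, the maximum is tied exactly when $i^*$ is an integer.
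\end{proof}

To avoid differentiating the unknown density, we borrow a standard device from the theory of viscosity solutions \citep{CIL92}. A function $\phi$, of class $C^2$ near $x$, {\bf touches $h$ from above} at $x$ if $h-\phi$ has a local maximum there. It touches $h$ from below if $h-\phi$ has a local minimum.

\begin{proposition}\label{touch}
Let $h$ be continuous on $(0,\infty)$.
\begin{enumerate}
\item[(a)] The points where $h$ can be touched from above are dense, and so are those where it can be touched from below.
\item[(b)] If $\phi'(x)\le0$ at every touching from above and $\phi'(x)\ge0$ at every touching from below, then $h$ is constant.
\item[(c)] If $\phi''(x)\ge0$ at every touching from above and $\phi''(x)\le0$ at every touching from below, then $h$ is affine.
\end{enumerate}
\end{proposition}
\begin{proof}
Each argument below is applied to both $h$ and $-h$. For (a), on any small compact interval centered at $x_0$, the function $h(x)-N(x-x_0)^2$ has an interior maximum when $N$ is large.

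For (b), suppose that $x_1<x_2$ and $h(x_1)<h(x_2)$. Let $\phi(x)=\eta/(x_2+1-x)$ with $\eta>0$ small. Then $h-\phi$ has an interior maximum on $[x_1,x_2+1)$, although $\phi'>0$. So $h$ is non-increasing.

For (c), suppose that $h$ exceeds its chord $\ell$ somewhere in $[x_1,x_2]$. Let $\phi(x)=\ell(x)+\eta(x-x_1)(x_2-x)$ with $\eta>0$ small. Then $h-\phi$ has an interior maximum, although $\phi''<0$. So $h$ is convex.
\end{proof}

\section{Characterization of the gamma distribution}\label{sec:3}

We need two further tools. The first combines the characterization theorem and the uniform convergence theorem of regular variation \citep[Theorems 1.4.1 and 1.2.1]{BGT87}. Let $p$ be positive and measurable. Suppose that $p(z\eps)/p(\eps)$ has a finite positive limit as $\eps\downarrow0$ for all $z$ in a set of positive measure. Then there is a real $\beta$ such that $p(z\eps)/p(\eps)\to z^\beta$, locally uniformly in $z>0$.

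The second is a mean that is invariant under dilations. For a measurable function $\zeta$ that is bounded near zero, put
\[
\mathcal M[\zeta]=\lim_N\frac1N\int_{e^{-2N}}^{e^{-N}}\zeta(\delta)\,\frac{\dd\delta}{\delta},
\]
with the limit taken along a fixed free ultrafilter on the positive integers. This functional is linear and monotone, and it equals $\lim_{\delta\downarrow0}\zeta(\delta)$ when that limit exists. Replacing $\zeta(\delta)$ by $\zeta(\delta/s)$ changes the $N$th average by $O(|\log s|/N)$. Therefore, for every finite signed measure $\rho$ with compact support in $(0,\infty)$,
\begin{equation}\label{mean}
\mathcal M\left[\int\zeta(\delta/s)\,\rho(\dd s)\right]=\mathcal M[\zeta]\int\rho(\dd s).
\end{equation}

\begin{theorem}\label{main}
Let $X$ be positive and non-degenerate, let $n\ge2$, and suppose that the profile of $T$ attains its maximum at a single index $r$. The following are equivalent.
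\begin{enumerate}
\item[(i)] $X\sim\text{Gamma}(\alpha,\lambda)$ for some $\alpha,\lambda>0$.
\item[(ii)] $T$ and $S$ are independent.
\item[(iii)] There is $t_*<t_r$ such that each event $\{T\ge t\}$, $t_*\le t<t_r$, has positive probability and is independent of $S$.
\end{enumerate}
By passing to $-T$, (i) and (ii) are also equivalent when the profile attains its minimum at a single index.
\end{theorem}

\begin{proof}
That (i) implies (ii) is the classical independence of the shares and the total of a gamma sample. We first fix notation for the other implications.

Put $d=n-r$. By Proposition \ref{spacings}, there are constants $c_0>0$ and $L\ge1$ such that
\[
\Delta:=c_0(t_r-T)S=\sum_{i\ne r}c_iZ_i,\qquad 1\le c_i\le L .
\]
The terms with $i>r$ form a symmetric function $\Delta_1$ of the $d$ smallest observations. Those with $i<r$ form a symmetric function $\Delta_2$ of the $r$ largest. Empty sums are zero. We have
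\begin{equation}\label{compare}
\max y\le\Delta_1(y)\le L\max y,\qquad
\max x-\min x\le\Delta_2(x)\le L(\max x-\min x),
\end{equation}
and $\Delta_2$ is translation invariant and positively homogeneous on $\mathbb R^r$. It follows from \eqref{compare} that
\begin{equation}\label{geometry}
X_{i:n}\le\Delta\quad(i\le d),\qquad |X_{i:n}-S/r|\le n\Delta\quad(i>d).
\end{equation}
Let $A_\eps=\{\Delta\le\eps S\}$ and $p(\eps)=\PP(A_\eps)$. Condition (iii) says that, for some $\eps_0>0$ and all $0<\eps\le\eps_0$, the event $A_\eps$ is independent of $S$ and $p(\eps)>0$. Let $E\subset[0,\infty)$ be the closed support of $\nu$. The letters $c,C$ denote positive constants that do not depend on the small parameters $\eps,\delta$ and may change from line to line.

\step{(ii) implies (iii).} We must show that $p(\eps)>0$. The ratio $\Delta/S$ is continuous, and it vanishes at a point with $d$ zero coordinates and $r$ equal positive ones. So there is nothing to prove if $d=0$, and otherwise it suffices to show that $0\in E$.

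Suppose that $d\ge1$ and $x_0=\min E>0$. The events $\{S<nx_0+\eta\}$ have positive probability and force $T=t_n+O(\eta)$. By independence, $T=t_n$ almost surely, and hence on all of $E^n$. Now take $x_1>x_0$ in $E$, and the sample with $d$ values $x_0$ and $r$ values $x_1$. There Proposition \ref{spacings} gives $(T-t_n)S=r(t_r-t_n)(x_1-x_0)>0$, a contradiction.

\medskip
From now on we assume (iii), and prove (i) in seven steps.

\step{Step 1. The support is $E=[0,\infty)$.} Let $s$ be a sum of $n$ points of $E$. The event $A_\eps\cap\{|S-s|<\eps\}$ has positive probability for all small $\eps$. By \eqref{geometry}, $s/r\in E$.

Suppose that $d\ge1$. For a fixed large $b$, the events $A_\eps\cap\{S\le b\}$ have positive probability, so $F(\eps b)>0$. Thus $E$ contains $0$ and arbitrarily small positive points $y$. If $x\in E$, then taking $r$ copies of $x$, one $y$ and $d-1$ zeros gives $x+y/r\in E$. Hence $E$ is dense in $[0,\infty)$.

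Suppose that $d=0$. Then $E$ is closed under averages of $n$ points, so it is an interval. If it had an endpoint $x_0\in(0,\infty)$, each $A_\eps$ would contain, up to a null set, an event $\{|S-nx_0|<\eta\}$ of positive probability. Independence would give $p(\eps)=1$ for all small $\eps$. Then $\Delta=0$ almost surely, and $X$ would be degenerate.

In particular, $S$ and $S'=X_1+\cdots+X_{n-1}$ also have support $[0,\infty)$.

\step{Step 2. If $r\ge2$, then on $(0,\infty)$ the variable $X$ has a locally bounded density $f$, and $S$ has a continuous density $g$.}

We begin with an upper bound for $p$. Let $M=6n^2$, $B_\eps(x)=\PP(|X-x|<M\eps)$ and $\eta_\eps=\inf_{1\le x\le2}B_\eps(x)$. Step 1 and compactness give $\eta_\eps>0$. Also $\eta_\eps\le\int B_\eps(x)\,\dd x=2M\eps$.

Let $x\in[1,2]$ and let $\eps$ be small. On $A_\eps\cap\{|S-rx|<M\eps\}$ we have $\Delta\le3n\eps$. By \eqref{geometry}, the $r$ largest observations are at distance less than $3n^2\eps+M\eps/r\le M\eps$ from $x$. Hence
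\[
p(\eps)\,\PP(|S-rx|<M\eps)\le\binom nrF(M\eps)^dB_\eps(x)^r.
\]
On the other hand, uniformly in $x\in[1,2]$,
\[
\PP(|S-rx|<M\eps)=\E[B_\eps(rx-S')]\ge\eta_\eps\,\PP(rx-2\le S'\le rx-1)\ge c\,\eta_\eps,
\]
because $rx\ge2$ and $S'$ has full support. Taking the infimum over $x$ and dividing by $\eta_\eps$, we get
\begin{equation}\label{upper}
p(\eps)\le CF(M\eps)^d\eta_\eps^{r-1}\le CF(M\eps)^d\eps^{r-1}.
\end{equation}

Next fix $a>0$. Put $\theta=a\eps/(2L)$ and $f_\theta(x)=\nu([x,x+\theta])/\theta$, and let $x\in[a,2a]$. If $d$ observations are at most $\theta$ and the others lie in $[x,x+\theta]$, then $\Delta\le2L\theta\le\eps S$ and $rx\le S\le rx+n\theta$. By independence and \eqref{upper},
\begin{equation}\label{lower}
F(\theta)^df_\theta(x)^r\le C_aF(M\eps)^d\,\frac{\PP(rx\le S\le rx+n\theta)}{\theta}.
\end{equation}
Integration gives $F(\theta)^d\int_a^{2a}f_\theta^r\le C_aF(M\eps)^d$. For small $\eps$ we have $\int_a^{2a}f_\theta\ge\nu([3a/2,2a])>0$, so $\int_a^{2a}f_\theta^r$ is bounded away from zero by Jensen's inequality. If $d\ge1$, the choice $a=4LM$ now shows that $F(2\delta)\le CF(\delta)$ for all small $\delta$. Iterating, we obtain $F(M\eps)^d\le C_aF(\theta)^d$ for every fixed $a$. This is trivial if $d=0$.

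The factors involving $F$ can therefore be removed from \eqref{lower}, and $f_\theta$ is bounded in $L^r[a,2a]$. Since $f_\theta(x)\,\dd x$ converges vaguely to $\nu$ and $a$ is arbitrary, $\nu$ has a density $f\in L^r_{\rm loc}(0,\infty)$. Then $S$ has a density $g$, and Lebesgue's differentiation theorem applied to \eqref{lower} yields
\begin{equation}\label{fg}
f(x)^r\le C_a\,g(rx)\quad\text{for almost every }x\in[a,2a].
\end{equation}

Now fix $\eps\le\min\{\eps_0,1/(2n^2)\}$ and $0<a<b$. Let $J=[a/(2n),b]$ and $f_1=f{\bf 1}_J$. On $A_\eps\cap\{a\le S\le b\}$, the two largest observations lie in $J$, by \eqref{geometry}. So, for a Borel set $B\subset[a,b]$ of Lebesgue measure $|B|$,
\[
p(\eps)\PP(S\in B)\le\binom n2\PP(S\in B;\ X_1,X_2\in J)\le\binom n2\|f_1*f_1\|_\infty|B|\le\binom n2\|f_1\|_2^2\,|B|.
\]
Thus $g$ is locally bounded, and by \eqref{fg} so is $f$. Finally, let $f_0=f{\bf 1}_{(0,a/(2n))}$. On $(a,b)$ we have $g=(f_0+f_1)^{*n}-f_0^{*n}$. This is the convolution of the bounded function $f_1$ with an integrable function, so it is continuous.

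\step{Step 3. An exact identity.} Equip $H=\{w\in\mathbb R^r:\sum_iw_i=0\}$ with the measure $\dd w=\dd w_1\cdots\dd w_{r-1}$, a unit mass if $r=1$. Consider the measure $\binom nr\nu^{\otimes d}(\dd y)\,\dd w$ restricted to the set $\{\Delta_1(y)+\Delta_2(w)\le\delta\}$. By homogeneity, its total mass is
\begin{equation}\label{Phi}
\Phi(\delta)=C_1\E\left[(\delta-Y)^{r-1}{\bf 1}_{\{Y\le\delta\}}\right]\in(0,\infty),\qquad Y=\Delta_1(X_1,\ldots,X_d),
\end{equation}
for a constant $C_1>0$, with $0^0=1$. Let $\PP_\delta$ be the normalized measure and $\E_\delta$ its expectation. Write
\[
\Sigma=y_1+\cdots+y_d,\qquad\sigma(\delta)=\E_\delta[\Sigma].
\]
Under $\PP_\delta$ we have $0\le\Sigma\le d\delta$ and $|w_i|\le\delta$.

Let $\psi$ be continuous with support in a given compact subinterval of $(0,\infty)$, and let $\delta$ be small, depending only on that interval. Since $\min\{\Delta/S,\eps_0\}$ is independent of $S$,
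\begin{align*}
\E[\psi(S)p(\delta/S)]&=\E\left[\psi(S){\bf 1}_{\{\Delta\le\delta\}}\right]\\
&=\binom nr\E\left[\psi(S){\bf 1}_{\{\Delta_1(X_1,\ldots,X_d)+\Delta_2(X_{d+1},\ldots,X_n)\le\delta\}}\right].
\end{align*}
The second equality holds because, on either event, one group of observations is at most $\delta$ and the other is within $n\delta$ of $S/r$. The groups are thus strictly separated.

When $r\ge2$, write the last $r$ coordinates as $(s-\Sigma)/r+w_i$, where $s$ is the total of all $n$ coordinates. The Jacobian is one. Denoting integrals by square brackets, we obtain for every $r$
\begin{equation}\label{exact}
\E[\psi(S)p(\delta/S)]=\Phi(\delta)\,\omega_\delta[\psi],
\end{equation}
where
\[
\omega_\delta[\psi]=
\begin{cases}
\displaystyle\E_\delta\int\psi(x+\Sigma)\,\nu(\dd x),&r=1,\\[3mm]
\displaystyle\int\psi(s)\,\E_\delta\prod_{i=1}^rf\left(\frac{s-\Sigma}r+w_i\right)\dd s,&r\ge2.
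\end{cases}
\]
Put $\omega=\nu$ if $r=1$, and $\omega(\dd s)=f(s/r)^r\dd s$ if $r\ge2$. Then $\omega_\delta[\psi]\to\omega[\psi]$ as $\delta\downarrow0$. For $r\ge2$ this follows from the local boundedness of $f$ and the continuity of translations in $L^1$.

\step{Step 4. The leading order.} The functions $\gamma_\delta(s)=p(\delta/s)/\Phi(\delta)$ are non-increasing in $s$. By \eqref{exact}, $\gamma_\delta P_S\to\omega$ vaguely on $(0,\infty)$, where $P_S$ is the law of $S$. Both $P_S$ and $\omega$ are locally finite and charge every open interval. Test functions supported to the left and to the right of $s$ show that $\gamma_\delta(s)$ stays bounded, and bounded away from zero, as $\delta\downarrow0$.

By Helly's theorem, every sequence $\delta\downarrow0$ has a subsequence along which $\gamma_\delta$ converges pointwise. Each limit is a non-increasing density of $\omega$ with respect to $P_S$. Fix one limit $\gamma$. Any other agrees with $\gamma$ on a dense set, and hence at every continuity point of $\gamma$. So $\gamma_\delta(s)\to\gamma(s)\in(0,\infty)$ outside a countable set.

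It follows that $p(z\eps)/p(\eps)$ has a finite positive limit for all but countably many $z$. By the theorems of regular variation quoted above, $\gamma_\delta(s)\to Ks^{-\beta}$ locally uniformly, for some $K>0$ and $\beta$. Here $\beta\ge0$, since $p$ is non-decreasing. Consequently
\begin{equation}\label{leading}
\omega(\dd s)=Ks^{-\beta}P_S(\dd s).
\end{equation}
Define $u(\eps)=\log\{p(\eps)/\eps^\beta\}$ and $v(\delta)=\log\{K\Phi(\delta)/\delta^\beta\}$. Then \eqref{exact} becomes
\begin{equation}\label{key}
\omega_\delta[\psi]=\int\psi(s)\,e^{u(\delta/s)-v(\delta)}\,\omega(\dd s).
\end{equation}
Moreover $u(\delta/s)-v(\delta)\to0$ locally uniformly in $s$, and hence also
\begin{equation}\label{slow}
u(\delta/s)-u(\delta)\to0,\qquad v(\delta/s)-v(\delta)\to0\qquad\text{locally uniformly in }s.
\end{equation}

We shall use the following implication:
\begin{equation}\label{kappa}
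\beta>r-1\quad\Longrightarrow\quad\kappa:=\mathcal M[\sigma(\delta)/\delta]>0 .
\end{equation}
To prove it, let $0<\tau<1$. By \eqref{Phi} and \eqref{slow},
\[
\PP_\delta(\Delta_1\le\tau\delta)\le\frac{C_1\delta^{r-1}\PP(Y\le\tau\delta)}{\Phi(\delta)}\le\tau^{1-r}\frac{\Phi(2\tau\delta)}{\Phi(\delta)}\longrightarrow2^\beta\tau^{\beta-r+1}.
\]
Fix $\tau$ so that this limit is below $1/2$. Since $\Sigma\ge\Delta_1/L$, we get $\sigma(\delta)\ge\tau\delta/(2L)$ for all small $\delta$.

When $r\ge2$, equation \eqref{leading} reads $f(s/r)^r=Ks^{-\beta}g(s)$, so we may take $f$ continuous. It is also positive. Indeed, given $s_0>0$, we have $f\ge c$ on an open interval $I$ with closure in $(0,s_0)$. Then $g(s)\ge c\,\PP(s-S'\in I)$ almost everywhere, and the right side is bounded away from zero near $s_0$. So $g(s_0)>0$. With $h=\log f$, equation \eqref{key} now says that, for each $x>0$, $s=rx$ and all small $\delta$,
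\begin{equation}\label{pointwise}
u(\delta/s)-v(\delta)=\log\E_\delta\exp\sum_{i=1}^r\left\{h(x+w_i-\Sigma/r)-h(x)\right\}.
\end{equation}
There is no exceptional set of $s$, because both sides are left-continuous in $s$.

\step{Step 5. The case $r=1$.} If $\beta=0$, then \eqref{leading} says that $X$ and $S$ have the same law. This contradicts $\E[e^{-S}]<\E[e^{-X}]$. So $\beta>0$, and $\kappa>0$ by \eqref{kappa}.

For $\psi\in C_c^\infty(0,\infty)$, define $(\mathcal K_\psi\zeta)(\delta)=\int\psi(s)\zeta(\delta/s)\,\nu(\dd s)$. Any two of these operators commute, by Fubini's theorem. If $\nu[\psi]=0$, then \eqref{key} and Taylor's formula give
\[
(\mathcal K_\psi e^u)(\delta)=e^{v(\delta)}\left\{\sigma(\delta)\,\nu[\psi']+O(\delta^2)\right\}.
\]
Let $\chi\in C_c^\infty(0,\infty)$ also satisfy $\nu[\chi]=0$. Applying $\mathcal K_\chi$ and using \eqref{slow}, we find
\[
\frac{(\mathcal K_\chi\mathcal K_\psi e^u)(\delta)}{\delta\,e^{v(\delta)}}=\nu[\psi']\int\frac{\chi(s)}s\,\frac{\sigma(\delta/s)}{\delta/s}\,\nu(\dd s)+o(1).
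\]
The left side is symmetric in $\psi$ and $\chi$. Apply $\mathcal M$, use \eqref{mean} and divide by $\kappa$. The result is
\[
\nu[\psi']\,\nu[\chi/s]=\nu[\chi']\,\nu[\psi/s].
\]
Fix $\chi=\chi_1-\chi_2$, where $\chi_1,\chi_2\ge0$ are supported in $(1,2)$ and $(3,4)$ and have $\nu$-integral one. Then $\nu[\chi/s]>0$. So, for a suitable real $\alpha$, the linear functional $\psi\mapsto\nu[\psi']+(\alpha-1)\nu[\psi/s]$ vanishes whenever $\nu[\psi]=0$. It therefore equals $\lambda\nu[\psi]$ for some real $\lambda$. This means that the distributional derivative of $s^{1-\alpha}e^{\lambda s}\nu$ is zero. Hence $\nu$ has density $Cs^{\alpha-1}e^{-\lambda s}$ on $(0,\infty)$, and integrability forces $\alpha,\lambda>0$.

\step{Step 6. The case $2\le r<n$.} Suppose that $\phi$ touches $h$ from above at $x=s/r$. The increments $w_i-\Sigma/r$ are $O(\delta)$ and add up to $-\Sigma$. Hence \eqref{pointwise} gives
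\begin{equation}\label{oneside}
u(\delta/s)-v(\delta)\le-\phi'(x)\,\sigma(\delta)+O(\delta^2).
\end{equation}
The reverse inequality holds at a touching from below.

We first use this to improve \eqref{slow}. By Proposition \ref{touch}(a), choose $s_1<s_0<s_2$ such that $h$ is touched from above at $s_0/r$ and from below at $s_1/r$ and $s_2/r$. Then
\begin{equation}\label{sandwich}
u(\delta/s_0)-C\delta\le v(\delta)\le u(\delta/s_i)+C\delta,\qquad i=1,2.
\end{equation}
With $q_1=s_1/s_0<1$ and $q_2=s_0/s_2<1$, this yields
\[
u(q_1\eps)-C\eps\le u(\eps)\le u(q_2\eps)+C\eps
\]
for all small $\eps$. Iterating and summing the geometric series, we get, for small $\eps,\eps'$ and all positive integers $l,l'$,
\[
u(\eps)-u(\eps')\le u(q_2^l\eps)-u(q_1^{l'}\eps')+C(\eps+\eps').
\]
Let $l,l'\to\infty$ with the ratio $q_2^l\eps/(q_1^{l'}\eps')$ kept in $[q_1,1]$. By \eqref{slow}, the difference of the two values of $u$ on the right tends to zero. Thus $|u(\eps)-u(\eps')|\le C(\eps+\eps')$. Together with \eqref{sandwich}, this shows that for some real $u_0$,
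\[
u(\delta)=u_0+O(\delta),\qquad v(\delta)=u_0+O(\delta).
\]
In particular, $\Phi(\delta)/\delta^\beta$ has a positive limit. Since $d\ge1$, formula \eqref{Phi} gives $\Phi(\delta)\le C_1\delta^{r-1}F(\delta)^d=o(\delta^{r-1})$. So $\beta>r-1$, and $\kappa>0$ by \eqref{kappa}.

We may now define $U=\mathcal M[(u(\delta)-u_0)/\delta]$ and $V=\mathcal M[(v(\delta)-u_0)/\delta]$. Divide \eqref{oneside} by $\delta$ and apply $\mathcal M$. By \eqref{mean},
\[
\frac U{rx}-V\le-\kappa\,\phi'(x)
\]
at every touching from above, with the reverse inequality at every touching from below. By Proposition \ref{touch}(b), the function $\kappa h(x)+(U/r)\log x-Vx$ is constant. So $f(x)=Cx^{\alpha-1}e^{-\lambda x}$ on $(0,\infty)$, and again $\alpha,\lambda>0$.

\step{Step 7. The case $r=n$.} Here $\Sigma=0$ and $\Phi(\delta)=C_1\delta^{n-1}$. By \eqref{slow}, $\beta=n-1$ and $v$ is a constant $v_0$. Also $\E_\delta\sum_iw_i^2=2\kappa_0\delta^2$ for a constant $\kappa_0>0$. Suppose that $\phi$ touches $h$ from above at $x$, and take $\delta=nx\eps$ in \eqref{pointwise}. The linear terms cancel, which leaves
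\[
\frac{u(\eps)-v_0}{\kappa_0n^2\eps^2}\le x^2\phi''(x)+o(1).
\]
The reverse inequality holds at a touching from below. Both kinds of touching occur, so the upper limit $U$ of the left side is finite. Proposition \ref{touch}(c) shows that $h(x)+U\log x$ is affine. Hence $f$ is a gamma density, and the proof is complete.
\end{proof}

\begin{remark}
By Remark \ref{definite}, the case $r=n$ is that of a definite statistic, and there the conclusion is known for positive continuous densities \citep{HH00,LS25}. The idea of comparing the density of the total with a power of $f$, as in \eqref{leading}, comes from that line of work; see \cite{Anosov64} and \cite{HL21} for the normal law. The trimmed Gini estimators all have $r<n$.
\end{remark}

\begin{remark}
A non-constant profile escapes Theorem \ref{main} only if its maximum and its minimum are both tied. This requires $n\ge4$ and imposes two independent linear equations on the coefficients.
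\end{remark}

We now specialize the theorem. The first corollary has no exceptional ranks or sample sizes.

\begin{corollary}\label{quasi}
Let $X$ be positive and non-degenerate, and let $n\ge2$. Let $T$ be any one of the statistics
\[
\frac{X_{k:n}-X_{j:n}}S\quad(j<k),\qquad\frac{X_{j:n}+\cdots+X_{k:n}}S\quad\big(j\le k,\ (j,k)\ne(1,n)\big).
\]
Then $T$ and $S$ are independent if and only if $X$ has a gamma distribution.
\end{corollary}
\begin{proof}
The first statistic is covered by Proposition \ref{regular}(a) with $m=n$. For the second, let $k<n$. The profile is $\max\{0,1-(n-k)/i\}$ for $i\le n-j+1$ and $(k-j+1)/i$ afterwards, so its unique maximizer is $n-j+1$. If $k=n$, the profile is $\min\{1,(n-j+1)/i\}$, whose unique minimizer is $n$.
\end{proof}

Up to constant factors, the second family contains the ratio of a trimmed mean to the mean and, for $n\ge3$, the ratio of the median to the mean.

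\begin{corollary}\label{gini}
Let $X$ be positive and non-degenerate, and let $1\le j<k\le m$. Then $X$ has a gamma distribution if and only if $\widehat{IG}_m(j,k)$ is independent of the sample mean at some regular sample size. In particular, independence at $n=m$ suffices, and so does independence at any two consecutive sizes $n,n+1$ with $n\ge m$.
\end{corollary}
\begin{proof}
Combine Theorem \ref{main} with Proposition \ref{regular}.
\end{proof}

The characterization can also be expressed through bias. For an integer $q\ge1$, replace the kernel $X_{k:m}-X_{j:m}$ by $(X_{k:m}-X_{j:m})^q/S_m^{q-1}$, both in the index $IG_m(j,k)$ and in each subsample of \eqref{IG}. Denote the results by $IG_m^{(q)}(j,k)$ and $\widehat{IG}{}_m^{(q)}(j,k)$. Up to normalization, they belong to the class studied by \cite{VSQ26}.

\begin{corollary}\label{bias}
Let $X$ be positive and non-degenerate with finite mean, and fix $1\le j<k\le m$. Then $X$ has a gamma distribution if and only if $\widehat{IG}{}_m^{(q)}(j,k)$ is unbiased for $IG_m^{(q)}(j,k)$ for all integers $q\ge1$ and $n\ge m$.
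\end{corollary}
\begin{proof}
Let $T=(X_{k:m}-X_{j:m})/S_m\in[0,1]$ and $b_q=IG_m^{(q)}(j,k)=\E[T^qS_m]/\E[S_m]$. Since $\E[S_m/S_n]=m/n$, the bias equals
\[
\frac nm\,\E\left[(T^q-b_q)\frac{S_m}{S_n}\right]=\frac nm\int_0^\infty\Lambda_q(z)\,\mathscr L(z)^{n-m}\,\dd z,
\]
where $\Lambda_q(z)=\E[(T^q-b_q)S_me^{-zS_m}]$ and $\mathscr L(z)=\E[e^{-zX}]$. Here we used $1/S_n=\int_0^\infty e^{-zS_n}\dd z$, as in \cite{Baydil25}. If $T$ and $S_m$ are independent, as they are in gamma populations, then $\Lambda_q=0$.

Conversely, suppose that all the biases vanish. We have $\int_0^\infty|\Lambda_q|\le1$, and $\mathscr L$ is a homeomorphism of $(0,\infty)$ onto $(0,1)$. The image of $\Lambda_q(z)\,\dd z$ under $\mathscr L$ is thus a finite signed measure on $[0,1]$ with all moments zero. Hence $\Lambda_q=0$. Uniqueness of Laplace transforms gives $\E[T^q\mid S_m]=b_q$ for every $q$. As $T$ is bounded, it is independent of $S_m$, and Corollary \ref{quasi} applies.
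\end{proof}

\section{Illustrative examples}\label{sec:4}

Table \ref{tab} lists exact profiles for $(m,j,k)=(4,2,3)$, the configuration tabulated in the simulation of \cite{VS25}. The minimum is always tied, so the theorems for definite statistics never apply. By Proposition \ref{regular}(c), Corollary \ref{gini} applies at every $n\ge4$ that is not a multiple of $3$.

\begin{table}[ht]
\centering
\caption{Profiles of $\widehat{IG}_4(2,3)$, computed from \eqref{profile}.}\label{tab}
\begin{tabular}{clc}
\toprule
$n$&Profile&Maximizers\\
\midrule
4&$(0,\ 1/2,\ 0,\ 0)$&2\\
5&$(0,\ 3/8,\ 1/4,\ 0,\ 0)$&2\\
6&$(0,\ 3/10,\ 3/10,\ 3/20,\ 0,\ 0)$&2, 3\\
7&$(0,\ 1/4,\ 3/10,\ 9/40,\ 1/10,\ 0,\ 0)$&3\\
\bottomrule
\end{tabular}
\end{table}

One might expect Theorem \ref{main} to extend to every continuous function of the ordered shares that has a unique maximizer. It does not, even for polynomials.

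\begin{proposition}\label{example}
Let $n=2$, let $X$ have the non-gamma density $(1+x)e^{-x}/2$, $x>0$, and let $W=|X_1-X_2|/S$ be the sample Gini coefficient. Then $W-W^3$ is independent of $S$.
\end{proposition}
\begin{proof}
For $s>0$ and $0<w<1$, the joint density of $(S,W)$ is
\[
\frac{se^{-s}}4\left\{1+s+\frac{s^2(1-w^2)}4\right\}=\frac{se^{-s}}4\left\{1+s+\frac{s^2}6+\frac{s^2}{12}(1-3w^2)\right\}.
\]
For every continuous $\varphi$ we have $\int_0^1\varphi(w-w^3)(1-3w^2)\,\dd w=0$, because $w-w^3$ vanishes at both endpoints. Hence $\E[\varphi(W-W^3)\mid S]=\int_0^1\varphi(w-w^3)\,\dd w$, which is constant.
\end{proof}

The statistic $W-W^3$ is largest only at $W=1/\sqrt3$, where the two incomes are positive and unequal. The maximizer in Theorem \ref{main} is instead a configuration whose positive incomes are all equal. This is why equation \eqref{pointwise} involves $h$ near a single point.

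\section{Application to grouped data}\label{sec:5}

Income data are often released only as group summaries, such as a mean and a median, or a mean and an interquartile range. For equal-sized groups from a common population, Theorem \ref{main} shows that two such numbers per group suffice to test the gamma model. The construction follows \cite{Locke76}, who used Lukacs' theorem on pairs of observations, with an independence statistic of the type studied by \cite{BKR61}.

Consider $N$ independent samples of size $n$ from $X$, with summaries $(T_1,S^{(1)}),\ldots,(T_N,S^{(N)})$. Let $H_N$ be the empirical distribution function of these pairs, and put
\[
R_N=\sup_{t,s}\left|H_N(t,s)-H_N(t,\infty)H_N(\infty,s)\right|.
\]
Let $R_N^\pi$ be the same statistic after the totals are permuted by $\pi$. Let $\widehat p_N$ be the proportion of permutations with $R_N^\pi\ge R_N$.

\begin{proposition}
Suppose that the profile of $T$ has a unique maximum or a unique minimum. In every gamma population, $\PP(\widehat p_N\le\eta)\le\eta$ for all $N$ and $0<\eta<1$. In every other positive, non-degenerate population, $\widehat p_N\to0$ almost surely as $N\to\infty$.
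\end{proposition}
\begin{proof}
In the gamma case, permuting the totals leaves the law of the data unchanged, so the permutation $p$-value is valid. Otherwise, Theorem \ref{main} and the Glivenko--Cantelli theorem show that $R_N$ converges almost surely to a positive limit.

Fix the data, rank each coordinate with ties broken arbitrarily, and draw $\pi$ uniformly. Let $C_{ab}$ count the permuted pairs whose first rank is at most $a$ and whose second rank is at most $b$. Then $R_N^\pi\le\max_{a,b}|C_{ab}/N-ab/N^2|$. Each $C_{ab}$ is hypergeometric, with mean $ab/N$ and variance at most $N/4$. It changes by at most one when $a$ or $b$ changes by one. Chebyshev's inequality on a fixed fine grid of values of $(a/N,b/N)$ shows that $R_N^\pi\to0$ in probability, uniformly over the data. Hence $\widehat p_N\to0$ almost surely.
\end{proof}

\section{Concluding remarks}\label{sec:6}

Among positive, non-degenerate populations, the independence that makes the extended Gini estimator unbiased holds only in the gamma family. One relative quasi-range, at one sample size, forces this conclusion, however heavily the sample is trimmed. The existence of a density and its power behavior at zero are consequences of the independence.

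Two limitations should be stated. First, Corollary \ref{bias} uses all powers $q$, and we do not claim that unbiasedness for $q=1$ alone characterizes the gamma family. Second, Theorem \ref{main} does not decide the non-constant profiles whose maximum and minimum are both tied. These include the extended Gini estimator at a single non-regular sample size. The smallest instance is $\widehat{IG}_3(1,2)$ with $n=4$, whose profile is $(0,1/3,1/3,0)$. Its extreme samples fill an edge of the simplex of ordered shares, so the analogue of \eqref{pointwise} is no longer local.

\begin{thebibliography}{99}

\bibitem[Anosov(1964)]{Anosov64}
Anosov, D. V. (1964). On an integral equation from statistics (in Russian). \emph{Vestnik Leningrad University}, 19:151--154.

\bibitem[Baydil et~al.(2025)]{Baydil25}
Baydil, B., de la Pe\~na, V. H., Zou, H., and Yao, H. (2025). Unbiased estimation of the Gini coefficient. \emph{Statistics and Probability Letters}, 222:110376.

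\bibitem[Bingham et~al.(1987)]{BGT87}
Bingham, N. H., Goldie, C. M., and Teugels, J. L. (1987). \emph{Regular Variation}. Cambridge University Press.

\bibitem[Blum et~al.(1961)]{BKR61}
Blum, J. R., Kiefer, J., and Rosenblatt, M. (1961). Distribution free tests of independence based on the sample distribution function. \emph{Annals of Mathematical Statistics}, 32:485--498.

\bibitem[Crandall et~al.(1992)]{CIL92}
Crandall, M. G., Ishii, H., and Lions, P.-L. (1992). User's guide to viscosity solutions of second order partial differential equations. \emph{Bulletin of the American Mathematical Society}, 27:1--67.

\bibitem[Deltas(2003)]{Deltas03}
Deltas, G. (2003). The small-sample bias of the Gini coefficient: results and implications for empirical research. \emph{Review of Economics and Statistics}, 85:226--234.

\bibitem[Hu and Lin(2021)]{HL21}
Hu, C.-Y. and Lin, G. D. (2021). Characterizations of the normal distribution via the independence of the sample mean and the feasible definite statistics with ordered arguments. arXiv:2112.06152.

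\bibitem[Hwang and Hu(1999)]{HH99}
Hwang, T.-Y. and Hu, C.-Y. (1999). On a characterization of the gamma distribution: the independence of the sample mean and the sample coefficient of variation. \emph{Annals of the Institute of Statistical Mathematics}, 51:749--753.

\bibitem[Hwang and Hu(2000)]{HH00}
Hwang, T.-Y. and Hu, C.-Y. (2000). On some characterizations of population distributions. \emph{Taiwanese Journal of Mathematics}, 4:427--437.

\bibitem[Lin and Stoyanov(2025)]{LS25}
Lin, G. D. and Stoyanov, J. M. (2025). New characterizations of the gamma distribution via independence of two statistics by using Anosov's theorem. \emph{Theory of Probability and Its Applications}, 69:592--604. arXiv:2207.11473.

\bibitem[Locke(1976)]{Locke76}
Locke, C. (1976). A test for the composite hypothesis that a population has a gamma distribution. \emph{Communications in Statistics -- Theory and Methods}, 5:351--364.

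\bibitem[Lukacs(1955)]{Lukacs55}
Lukacs, E. (1955). A characterization of the gamma distribution. \emph{Annals of Mathematical Statistics}, 26:319--324.

\bibitem[Shih(2025)]{Shih25}
Shih, J.-H. (2025). Expectations of some ratio-type estimators under the gamma distribution. arXiv:2505.05080.

\bibitem[Vila and Saulo(2025)]{VS25}
Vila, R. and Saulo, H. (2025). An unbiased estimator of a novel extended Gini index for gamma distributed populations. arXiv:2505.01659.

\bibitem[Vila et~al.(2026)]{VSQ26}
Vila, R., Saulo, H., and Quintino, F. (2026). Unbiased estimation of normalized scale-invariant indices under the Gamma distribution. arXiv:2606.22712.

\end{thebibliography}
\end{document}
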